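# On the exactness of the bidirected relaxation for Multiway Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

The bidirected relaxation of Multiway Cut is a linear program that depends on an ordering of the $k$ terminals. Chekuri, Gupta and Kumar placed its value between those of the distance relaxation and the geometric relaxation of Călinescu, Karloff and Rabani. We ask when it finds the optimal cut, and how much the ordering matters for this.

An instance is $\gamma$-stable if its optimal cut remains the unique optimum when edge costs are multiplied by factors between $1$ and $\gamma$. The stability needed to guarantee exactness is known to be $k-1$ for the distance relaxation and at most $2$ for the geometric one. We show that it is $\Theta(\sqrt k)$ for the bidirected relaxation, with the best ordering as well as with the worst. It remains $\Theta(\sqrt k)$ when up to $2^{\sqrt k}$ orderings are imposed on a common vector of edge lengths, and it is $\Theta(k^{1/3})$ when all orderings are imposed. For every number of orderings we determine it to within a factor $O(\log k)$.

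## 1 Introduction

An instance of Multiway Cut is an undirected graph $G=(V,E)$ with edge costs $c_e$ and a set $S$ of $k$ terminals. One asks for a cheapest set of edges that separates every pair of terminals. The problem is NP-hard already for three terminals [9].

The simplest relaxation, DistLP, assigns lengths to the edges so that the terminals are at pairwise distance at least 1. The stronger CKR relaxation [5] embeds the graph in a simplex, and it gives a $1.2787$-approximation [4]. Vazirani [18] proposed a third relaxation, BiDir. It orders the terminals, replaces each edge by two opposite arcs, and requires every directed path from an earlier terminal to a later one to have length at least 1. Chekuri, Gupta and Kumar [6] proved that
$$\mathsf{DistLP}\le \mathsf{BiDir}\le \mathsf{CKR}\le \mathsf{OPT}.$$
They found a tree on which a good ordering gives the optimum and a bad one does not. They also found a graph on which CKR gives the optimum and no ordering does.

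These examples suggest a question. On which instances is BiDir *exact*, that is, equal to OPT, and how much is gained by choosing the ordering well? One can also impose several orderings on the same edge lengths, which is at least as strong as using the best of them. Imposing all $k!$ orderings removes the arbitrary choice from BiDir, and one might expect this to recover CKR.

We measure exactness by stability in the sense of Bilu and Linial [2]. The *threshold* of a relaxation is the infimum of the $\gamma$ for which it is exact on all $\gamma$-stable instances with $k$ terminals. Makarychev, Makarychev and Vijayaraghavan [15] showed that the threshold of CKR is at most 4, and Angelidakis, Makarychev and Makarychev [1] improved this to $2-2/k$.

Velednitsky [19] showed that on $(k-1)$-stable instances the minimum isolating cuts are the parts of the optimal partition. Since DistLP equals half the sum of the isolating cuts [7, 13], it is exact on these instances. A star with one heavy edge shows that $k-1$ is its threshold. For BiDir we know of no earlier upper bound besides the inherited $k-1$, and of no lower bound that grows with $k$. We prove the following.

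- With any ordering, BiDir is exact on $\gamma$-stable instances for $\gamma>2\sqrt{k-1}+1$. When $k-1$ is a square, every prescribed ordering fails on some $\frac12\sqrt{k-1}$-stable tree.
- There are $\Omega(\sqrt k)$-stable instances on which no set of at most $2^{\sqrt k}$ orderings is exact, even if the set is chosen after seeing the instance.
- For fixed $\beta>1/2$ and $t\ge 2^{k^\beta}$, the threshold with $t$ well-chosen orderings is $\Theta(k^{1/3}+k\log k/\log t)$. For the remaining $t$ our bounds differ by a factor $O(\log k)$.
- With all orderings imposed, the threshold is $\Theta(k^{1/3})$. This relaxation is weaker than CKR even for $k=4$.

The integrality gaps of all these relaxations lie between 1 and 2, but their thresholds are polynomially far apart:

| Relaxation | Threshold |
|---|---|
| DistLP (from [19]) | $k-1$ |
| BiDir, one ordering | $\Theta(k^{1/2})$ |
| BiDir, up to $2^{\sqrt k}$ orderings | $\Theta(k^{1/2})$ |
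| BiDir, all orderings | $\Theta(k^{1/3})$ |
| CKR [1] | at most $2$ |

Our upper bounds follow [15, 1] in comparing a fractional solution with small changes to the optimal partition. The changes we use are the expansion moves of [3], and for many orderings we choose them using the Shapley value [17]. The lower bound for few orderings adapts the first-moment bound on increasing subsequences of a random permutation (see [11]).

The lower bound for all orderings uses Lindenstrauss's method of differentiating a Lipschitz retraction [12], together with the argument that $\ell_1^n$ has projection constant of order $\sqrt n$ [10]. Lipschitz extension has been applied to cut problems before, for example in [14].

## 2 Notation and Preliminaries

Graphs are connected and costs are positive. We put $m=k-1$ and call the terminals $s_0,\dots,s_m$. Logarithms are to base 2. A *partition* is a partition $(V_0,\dots,V_m)$ of $V$ with $s_i\in V_i$, and its *cut* is the set of edges between different parts.

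We use the standard equivalent form of stability [15]. For $\gamma\ge1$, an instance is **$\gamma$-stable** if it has a partition, with cut $E^*$, such that the cut $E'$ of every other partition satisfies
$$c(E'\setminus E^*)>\gamma\, c(E^*\setminus E'). \tag{2.1}$$
In this case $\mathsf{OPT}=c(E^*)$.

Let $\pi$ be an ordering of $\{0,\dots,m\}$. Let $P_\pi$ be the set of $y\in\mathbb R_+^E$ for which there are arc lengths $x\ge0$, called a *witness*, with two properties:

- $x(u,v)+x(v,u)\le y(uv)$ for every edge $uv$;
- every directed path from $s_i$ to $s_j$ has $x$-length at least 1 whenever $i$ precedes $j$ in $\pi$.

For a nonempty set $\Pi$ of orderings, define
$$\mathsf{BiDir}(\Pi)=\min\Big\{\,c\cdot y:\ y\in\bigcap_{\pi\in\Pi}P_\pi\Big\}.$$
For $\Pi=\{\pi\}$ this is the relaxation of [18, 6]. Let $\gamma(k,t)$ be the infimum of those $\gamma\ge 1$ for which every $\gamma$-stable instance with $k$ terminals has a set $\Pi$ with $|\Pi|\le t$ and $\mathsf{BiDir}(\Pi)=\mathsf{OPT}$. This definition lets $\Pi$ depend on the instance. Our upper bounds will use sets that do not.

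**Lemma 2.1** *The set $P_\pi$ depends only on the cyclic order given by $\pi$.*

**Proof:** Let $s$ be the first terminal and $x$ a witness. Let $\psi(v)$ be the minimum of 1 and the $x$-distance from $s$ to $v$. Put $x'(u,v)=x(u,v)+\psi(u)-\psi(v)\ge0$. The sums over opposite arcs are unchanged.

We have $\psi(s)=0$, and $\psi=1$ at the other terminals. So paths between the other terminals keep their lengths, and paths from them to $s$ get longer by 1. Hence $x'$ is a witness for the ordering with $s$ moved to the end. ∎

The CKR relaxation maps each vertex $u$ to a probability vector $w(u)$, with $w(s_i)=e_i$, and gives the edge $uv$ length $\frac12\|w(u)-w(v)\|_1$. The next lemma restates the construction in [6, Lemma 3.5].

**Lemma 2.2** *Let $w$ be such a map. If $y(uv)\ge|\sum_{i\in I}(w_i(u)-w_i(v))|$ for every edge $uv$ and every interval $I$ of $\pi$, then $y\in P_\pi$. In particular $\mathsf{BiDir}(\Pi)\le\mathsf{CKR}$ for every $\Pi$.*

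**Proof:** Let $x(u,v)$ be the maximum of $\sum_{i\in J}(w_i(u)-w_i(v))$ over the prefixes $J$ of $\pi$, including the empty one. Two prefixes differ by an interval, so $x(u,v)+x(v,u)\le y(uv)$. If $i$ precedes $j$, then along any path from $s_i$ to $s_j$ the sums for the prefix ending at $i$ telescope to 1. ∎

Given $y$, let $d$ be the shortest-path distance under $y$, and put
$$z_i(u)=\max\{0,\,1-d(u,s_i)\}.$$
Our upper bounds use only the following consequence of feasibility. It is closely related to the tree inequalities of Chopra and Rao [8].

**Lemma 2.3** *Let $y\in P_\pi$, and let the distinct indices $a,i_1,\dots,i_M$ occur in this cyclic order in $\pi$. For any vertices $u_1,\dots,u_M$,*
$$\sum_{j=1}^M z_{i_j}(u_j)\le d(s_a,u_1)+\sum_{j=1}^{M-1}d(u_j,u_{j+1}).$$

**Proof:** By Lemma 2.1 we may assume that $a$ comes first. By the triangle inequality we may drop the terms with $z_{i_j}(u_j)=0$. Write $x(u,v)$ for the distance under a witness, so that $x(u,v)+x(v,u)\le d(u,v)$. Add the inequalities
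$$x(s_a,u_1)+x(u_1,s_{i_1})\ge1,\qquad x(s_{i_j},u_j)+x(u_j,u_{j+1})+x(u_{j+1},s_{i_{j+1}})\ge1\quad(j<M).$$
This gives $M\le d(s_a,u_1)+\sum_{j<M}d(u_j,u_{j+1})+\sum_j d(u_j,s_{i_j})$, which is the claim. ∎

Taking all $u_j$ equal gives a form of [6, Corollary 3.4], valid for every ordering:
$$\sum_{i\ne a}z_i(u)\le d(s_a,u). \tag{2.2}$$

## 3 A Single Ordering

**Theorem 3.1** *If $\gamma>2\sqrt m+1$, then for every ordering, BiDir is exact on every $\gamma$-stable instance. The only optimal $y$ is the incidence vector of the optimal cut.*

We first reduce exactness to the construction of certain Lipschitz functions. Fix a $\gamma$-stable instance with optimal partition $(V_0,\dots,V_m)$ and cut $E^*$, and a vector $y\ge0$. For $u\in V_a$ put $r(u)=d(s_a,u)$.

**Lemma 3.2** *Suppose that for each $a$ there are functions $h_i:V_a\to\mathbb R_+$, $i\neq a$, with*
$$h_i(s_a)=0,\qquad h_i\ge z_i,\qquad \sum_{i\ne a}|h_i(u)-h_i(v)|\le L\,d(u,v)\quad (u,v\in V_a).$$
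*If $\gamma>L+1$, then $c\cdot y\ge\mathsf{OPT}$, with equality only if $y$ is the incidence vector of $E^*$.*

**Proof:** Let $uv\in E^*$ with $u\in V_a$, $v\in V_b$ and, say, $r(u)\le r(v)$. Since $d(v,s_a)\le y(uv)+r(u)$, we have $z_a(v)\ge 1-y(uv)-r(u)$. Therefore
$$(1-y(uv))^+\le \min\{r(u),r(v)\}+z_a(v)+z_b(u). \tag{3.1}$$
Put $Q=\sum_{e\notin E^*}c_ey(e)$. Let $\delta^\circ(U)$ be the set of edges outside $E^*$ with exactly one end in $U$.

Moving a set $U\subseteq V\setminus S$ into $V_0$ removes from the cut all edges of $E^*$ inside $U$, and adds only edges of $\delta^\circ(U)$. By (2.1), $\gamma$ times the cost of the former is at most $c(\delta^\circ(U))$. Apply this to $U=\{r>\theta\}$ and integrate over $\theta>0$. Since $|r(u)-r(v)|\le y(uv)$ for $uv\notin E^*$, we get
$$\gamma\sum_{uv\in E^*}c_{uv}\min\{r(u),r(v)\}\le Q .$$

Moving a set $U\subseteq V_a\setminus\{s_a\}$ into $V_i$ shows in the same way that $\gamma\, c(U,V_i)\le c(\delta^\circ(U))$, where $c(U,V_i)$ is the cost of the edges between $U$ and $V_i$. Apply this to $U=\{h_i>\theta\}$, integrate, and sum over $a$ and $i$. With $a,b$ denoting the parts of $u,v$, we get
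$$\gamma\sum_{uv\in E^*}c_{uv}\big(z_b(u)+z_a(v)\big)\le LQ.$$

By (3.1), $\sum_{e\in E^*}c_e(1-y(e))^+\le (L+1)Q/\gamma$. Hence
$$c\cdot y-\mathsf{OPT}\ \ge\ \Big(1-\frac{L+1}{\gamma}\Big)Q+\sum_{e\in E^*}c_e(y(e)-1)^+\ \ge\ 0.$$
If $c\cdot y=\mathsf{OPT}$, then $Q=0$, and it follows that $y=1$ on $E^*$. ∎

The choice $h_i=z_i$ only guarantees $L=m$. We do better by replacing all small coordinates with a common floor.

**Lemma 3.3** *Let $b,b'\in\mathbb R_+^m$ satisfy $\sum_i b_i\le\rho$ and $\sum_i b'_i\le\rho'$, and let $n>0$. Then*
$$\sum_i\big|\max\{b_i,\rho/n\}-\max\{b'_i,\rho'/n\}\big|\le\max_{|J|\le n}\sum_{i\in J}|b_i-b'_i|+\frac mn|\rho-\rho'|.$$

**Proof:** Move linearly from $(b,\rho)$ to $(b',\rho')$ in unit time. At each moment at most $n$ coordinates exceed the current floor. For these coordinates the maximum changes at speed $|b_i-b_i'|$. For the others it changes at speed $|\rho-\rho'|/n$, except at finitely many moments. Now integrate. ∎

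**Proof of Theorem 3.1:** Let $y\in P_\pi$. On $V_a$ put $h_i=\max\{z_i,\,r/\sqrt m\}$. By (2.2) we have $h_i(s_a)=0$, and Lemma 3.3 applies with $b=(z_i)_{i\ne a}$, $\rho=r$ and $n=\sqrt m$. The functions $z_i$ and $r$ are 1-Lipschitz on $V_a$, so Lemma 3.2 applies with $L=2\sqrt m$. ∎

**Instances on which BiDir fails.** All our stable counterexamples have the following form, which we call *rooted*. The non-terminals and $s_0$ span a connected graph of *inner* edges. Every other edge is an *outer* edge $us_i$, with $u$ a non-terminal and $i\ge1$. The optimal cut will be the set of outer edges.

Give the inner arcs lengths $\lambda\ge0$, and write $\lambda(u,v)$ also for the resulting directed distance. Give each outer edge a *prize* $p(u,i)\ge0$. A *$\pi$-walk* is a sequence of outer edges $u_1s_{i_1},\dots,u_Ms_{i_M}$ such that $0,i_1,\dots,i_M$ are distinct and occur in this cyclic order in $\pi$. Its prize is $\sum_jp(u_j,i_j)$, and its length is $\lambda(s_0,u_1)+\sum_{j<M}\lambda(u_j,u_{j+1})$.

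The next lemma is a converse to Lemma 2.3. When checking its hypothesis we may ignore edges of prize zero, by the triangle inequality.

**Lemma 3.4** *Suppose that, for every $\pi\in\Pi$, the prize of every $\pi$-walk is at most its length. Suppose also that*
$$\sum_{\text{outer edges}}c\,p\ >\ \sum_{\text{inner arcs}}c\,\lambda .$$
*Then $\mathsf{BiDir}(\Pi)$ is less than the total cost of the outer edges.*

**Proof:** For small $\varepsilon>0$, put $y(uv)=\varepsilon(\lambda(u,v)+\lambda(v,u))$ on inner edges and $y(us_i)=1-\varepsilon p(u,i)$ on outer edges. This vector costs less than the outer edges. We show that $y\in P_\pi$ for each $\pi\in\Pi$. After rotating and renaming, $\pi=(0,1,\dots,m)$.

Let $f_i(u)$ be the maximum of prize minus length over the $\pi$-walks that use only indices greater than $i$, with the length measured from $u$ instead of $s_0$. The empty walk is allowed. Then $f_0\ge f_1\ge\dots\ge f_m=0$, and
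$$f_0(s_0)=0,\qquad f_i(v)\le f_i(u)+\lambda(u,v),\qquad f_{i-1}(u)\ge f_i(u)+p(u,i),$$
the last for every outer edge $us_i$. Put $x=\varepsilon\lambda$ on inner arcs, and
$$x(s_i,u)=\varepsilon f_i(u),\qquad x(u,s_i)=1-\varepsilon f_{i-1}(u).$$
For small $\varepsilon$ we have $x\ge0$, and opposite arcs sum to at most $y$.

A path from an earlier terminal to a later one contains a subpath from some $s_i$ to some $s_j$, with $i<j$, that has no terminal in its interior. Let $v$ be the vertex before $s_j$. Let $u$ be the vertex after $s_i$ if $i\geq 1$, and let $u=s_0$ if $i=0$. The $x$-length of the subpath is at least
$$1+\varepsilon\big(f_i(u)+\lambda(u,v)-f_{j-1}(v)\big)\ge1+\varepsilon\big(f_i(v)-f_{j-1}(v)\big)\ge1.\qquad ∎$$

**Lemma 3.5** *Consider a rooted instance whose inner edges form a tree and have cost $\Gamma>\gamma\ge 1$, and whose outer edges have cost 1. Suppose that each $s_i$, $i\ge1$, has at most one neighbor in each component of $G-S$. Then the instance is $\gamma$-stable, and $E^*$ is the set of outer edges.*

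**Proof:** Take any other partition. It cuts at least one inner edge. If it leaves uncut $g$ outer edges at a component $C$ of $G-S$, then the tree on $C\cup\{s_0\}$ meets at least $g+1$ parts. So at least $g$ edges of this tree are cut. Summing over the components gives (2.1). ∎

**Theorem 3.6** *Let $m=n^2$ with $n\ge2$. For every ordering there is an $(n/2)$-stable tree on which BiDir with this ordering is not exact.*

**Proof:** Let the ordering be $(0,1,\dots,m)$. Join $s_0$ to a vertex $v$, and join $v$ to vertices $v_1,\dots,v_n$. These edges have a cost $\Gamma$ with $n/2<\Gamma<n^2/(2n-1)$. Attach $s_i$ by an edge of cost 1 to the $v_j$ with $j\equiv i \pmod n$. By Lemma 3.5 the instance is $(n/2)$-stable.

Put $p=1$, $\lambda(s_0,v)=n-1$ and $\lambda(v,v_j)=1$, and give the reverse arcs length zero. A step of a $\pi$-walk that stays at the same $v_j$ raises the index by at least $n$, so there are at most $n-1$ such steps. Every other step has length 1. A walk with $M\ge 1$ edges therefore has length at least $n+(M-1)-(n-1)=M$. Since $\Gamma(2n-1)<n^2$, Lemma 3.4 applies. ∎

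## 4 Several Orderings

The tree in Theorem 3.6 is built against one ordering. We now show that neither a better choice of ordering nor a very large number of them changes the exponent.

**Theorem 4.1** *Let $q,t$ be positive integers with $t\le (q^2/15m)^q$, and let $1\le\gamma<m/3q$. There is a $\gamma$-stable instance with $O(tk^2\log k)$ vertices on which $\mathsf{BiDir}(\Pi)<\mathsf{OPT}$ for every $\Pi$ with $|\Pi|\le t$.*

**Proof:** For a permutation $\sigma$ of $\{1,\dots,m\}$, the *comb* of $\sigma$ is a path $s_0,v_1,\dots,v_m$ together with the outer edges $v_{\sigma(i)}s_i$. Path edges cost $\Gamma=m/3q$ and outer edges cost 1. By Lemma 3.5, any union of combs that share only the terminals is $\gamma$-stable.

Call $\sigma$ *bad for $\pi$* if there are distinct indices $0,i_1,\dots,i_q$, in this cyclic order in $\pi$, with
$$\sum_{j<q}|\sigma(i_{j+1})-\sigma(i_j)|\le m .$$
There are $\binom mq$ choices of indices. There are at most $m\,2^{q-1}\binom m{q-1}$ sequences of values that satisfy the inequality, since such a sequence is given by its first term, $q-1$ signs, and $q-1$ positive gaps of sum at most $m$. A uniformly random $\sigma$ takes $q$ prescribed values with probability $(m-q)!/m!$. Using $(q!)^2\ge q(q/e)^{2q}$, we get
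$$\Pr[\sigma\text{ is bad for }\pi]\le\frac{m\,2^{q-1}}{q!}\binom m{q-1}\le\frac{q\,2^{q-1}m^q}{(q!)^2}\le\frac12\Big(\frac{2e^2m}{q^2}\Big)^q\le\frac1{2t}.$$

So for a fixed $\Pi$ of size at most $t$, with probability at least $1/2$ a random $\sigma$ is bad for no member of $\Pi$. There are at most $(k!)^t$ such sets. Take the union of $\lceil t\log k!\rceil+1$ independent random combs. With positive probability, every $\Pi$ has a comb that is bad for none of its members. Fix such a union.

Given $\Pi$, set $\lambda$ and $p$ to zero outside its comb. On that comb put $p=1$, $\lambda(s_0,v_1)=q$ and $\lambda(v_1,s_0)=0$. Give both arcs of every other path edge length $q/m$.

Let $\pi\in\Pi$. A $\pi$-walk with $M\ge1$ edges in this comb contains $\lfloor M/q\rfloor$ disjoint blocks of $q$ consecutive edges. Within each block it travels more than $m$ steps along the path. Its length is therefore at least $q+q\lfloor M/q\rfloor>M$. The inner arcs have $\sum c\lambda<3q\Gamma=m=\sum cp$, so Lemma 3.4 applies. ∎

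For $q$ beyond $\sqrt m$, the bound $m/q$ can be attained, up to an additive term of order $m^{1/3}$.

**Theorem 4.2** *Let $1\le q\le m$. For each sequence of $q+1$ distinct indices, let $\Pi$ contain an ordering that begins with it. (At most $k^{q+1}$ orderings are needed.) If*
$$\gamma>m/q+9m^{1/3}+1,$$
*then $\mathsf{BiDir}(\Pi)$ is exact on every $\gamma$-stable instance, and the only optimal $y$ is the incidence vector of the optimal cut.*

**Proof:** Let $y$ be feasible and fix a part $V_a$. We construct the functions required by Lemma 3.2. Let $N$ be the set of the $m$ indices other than $a$. For $u\in V_a$ and $i\in N$ put
$$p_i(u)=\max\{0,\ z_i(u)-r(u)/q\}.$$

*Step 1: walks of any length.* Let $i_1,\dots,i_M\in N$ be distinct, in any order. Let $u_1,\dots,u_M\in V_a$, and put $W=\sum_{j<M}d(u_j,u_{j+1})$. We claim that
$$\sum_jp_{i_j}(u_j)\le 2\big(r(u_1)+W\big). \tag{4.1}$$
We may drop the zero terms. Split the sequence into consecutive blocks of $q$ terms, the last possibly shorter. Lemma 2.3 applies to each block. Hence $\sum_j z_{i_j}(u_j)$ is at most $W$ plus the sum of $r$ over the first vertices of the blocks.

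Let $v$ be the first vertex of a block other than the first. By the triangle inequality, $r(v)$ is at most the average of $r$ over the preceding block, plus the length of the walk from the start of that block to $v$. Summing over the blocks gives
$$\sum_jz_{i_j}(u_j)\le r(u_1)+\frac1q\sum_jr(u_j)+2W,$$
and (4.1) follows.

*Step 2: a set function at each vertex.* For $u\in V_a$ and $A\subseteq N$, let
$$\varphi_u(A)=\max\Big\{\sum_jp_{i_j}(u_j)-2d(u,u_1)-2\sum_{j<M}d(u_j,u_{j+1})\Big\}.$$
The maximum is over sequences of distinct indices $i_j\in A$ and vertices $u_j\in V_a$, and the empty sequence has value 0. Putting the pair $(i,u)$ at the front of a sequence adds no length. Changing the starting point from $u$ to $v$ changes the length by at most $d(u,v)$. Thus
$$\varphi_u(A\cup\{i\})\ge\varphi_u(A)+p_i(u)\quad(i\notin A),\qquad |\varphi_u(A)-\varphi_v(A)|\le2d(u,v). \tag{4.2}$$
By (4.1), $\varphi_{s_a}$ is identically zero. Hence $\varphi_u(N)\le2r(u)$.

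*Step 3: the Shapley value.* Let $A_\theta$ contain each index of $N$ independently with probability $\theta$. Define
$$b_i(u)=\int_0^1\mathbb E\big[\varphi_u(A_\theta\cup\{i\})-\varphi_u(A_\theta\setminus\{i\})\big]\,d\theta .$$
This is the Shapley value of $\varphi_u$, in Owen's integral form [16]. By (4.2), $b_i(u)\ge p_i(u)\ge0$. The integrands sum over $i$ to the derivative of $\mathbb E\,\varphi_u(A_\theta)$, so
$$\sum_ib_i(u)=\varphi_u(N)\le2r(u).$$

Now let $f=\varphi_u-\varphi_v$. The random variables $\xi_i=(\mathbf 1[i\in A_\theta]-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal, and
$$\mathbb E[f(A_\theta)\,\xi_i]=\sqrt{\theta(1-\theta)}\ \mathbb E\big[f(A_\theta\cup\{i\})-f(A_\theta\setminus\{i\})\big].$$
By Bessel's inequality and (4.2), the left sides form a vector of Euclidean norm at most $2d(u,v)$. Therefore
$$\|b(u)-b(v)\|_2\le\int_0^1\frac{2d(u,v)}{\sqrt{\theta(1-\theta)}}\,d\theta\le7\,d(u,v).$$

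*Step 4: the floor.* With $n=m^{2/3}$, put
$$h_i=r/q+\max\{b_i,\ 2r/n\}.$$
Then $h_i\ge z_i$ and $h_i(s_a)=0$. Apply Lemma 3.3 with $\rho=2r$, and the Cauchy–Schwarz inequality on sets of at most $n$ coordinates. This gives
$$\sum_i|h_i(u)-h_i(v)|\le\Big(\frac mq+7\sqrt n+\frac{2m}n\Big)d(u,v)=\Big(\frac mq+9m^{1/3}\Big)d(u,v).$$
Lemma 3.2 completes the proof. ∎

## 5 All Orderings and the CKR Relaxation

Let $\Pi_{\rm all}$ be the set of all orderings. In [6, Theorem 4.5], each ordering falls short of CKR by means of its own fractional solution. The next example has one solution that serves them all.

**Theorem 5.1** *There is an instance with four terminals on which $\mathsf{BiDir}(\Pi_{\rm all})\le 11/2$ and $\mathsf{CKR}=\mathsf{OPT}=6$.*

**Proof:** Join a vertex $v$ to $s_0$ by an edge of cost 2. For each pair $\{i,j\}\subseteq\{1,2,3\}$, add a vertex $v_{ij}$ joined to $v$, $s_i$ and $s_j$ by edges of cost 1. Cutting the edges at $s_1,s_2,s_3$ costs 6.

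In a CKR solution $w$, the three edges at $v_{ij}$ have total length at least $2-w_i(v)-w_j(v)$. These nine edges together cost at least $6-2(1-w_0(v))$. The edge $vs_0$ costs $2(1-w_0(v))$. So $\mathsf{CKR}=6$.

The vector $y\equiv1/2$ costs $11/2$. By Lemma 2.1 and symmetry, it suffices to check $y\in P_\pi$ for $\pi=(0,1,2,3)$. Apply Lemma 2.2 with $w(v)=(e_0+e_2)/2$ and $w(v_{ij})=(e_i+e_j)/2$. Every edge except $vv_{13}$ has CKR length $1/2$. On $vv_{13}$ the difference vector is $(\frac12,-\frac12,\frac12,-\frac12)$, whose interval sums are at most $1/2$ in absolute value. ∎

Theorem 4.2 with $q=m$ shows that the threshold of $\mathsf{BiDir}(\Pi_{\rm all})$ is at most $9m^{1/3}+2$. This is the right order.

**Theorem 5.2** *If $1\le\gamma\le m^{1/3}/16$, there is a $\gamma$-stable instance on which $\mathsf{BiDir}(\Pi_{\rm all})<\mathsf{OPT}$.*

We first find a metric on which the functions of Lemma 3.2 cannot exist, and then obtain edge costs by duality. Let $Y$ be the space of real functions on $\{\pm1\}^m$ with the supremum norm. For $w\in\mathbb R^m$, let $\iota w\in Y$ be the function $\tau\mapsto\langle w,\tau\rangle$. Then $\|\iota w\|_\infty=\|w\|_1$.

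**Lemma 5.3** *Let $m\ge8$. Suppose that $H:Y\to\ell_1^m$ is $L$-Lipschitz, that $H(0)=0$, and that $H(\iota w)\ge w$ coordinatewise for all $w\ge0$. Then $L>m^{1/3}/4$.*

**Proof:** Convolve $H$ with a smooth probability density supported in the ball of radius $\varepsilon$. The result $\tilde H$ is smooth, $L$-Lipschitz, and within $\ell_1$-distance $L\varepsilon$ of $H$. Put $g(w)=\tilde H(\iota w)$. We claim that for every $w$ and every $A\subseteq\{1,\dots,m\}$,
$$\sum_{i\in A}\partial_ig_i(w)\le L\sqrt{3|A|}. \tag{5.1}$$

Assume that $A$ is nonempty. Let $T:Y\to\ell_1^m$ be the derivative of $\tilde H$ at $\iota w$, so that $\|T\|\le L$. For uniformly random $\sigma\in\{\pm1\}^A$, define $v_\sigma\in Y$ by $v_\sigma(\tau)=\operatorname{sign}(\sum_{i\in A}\sigma_i\tau_i)$, with $\operatorname{sign}0=0$. By symmetry, for $i\in A$,
$$\mathbb E[\sigma_iv_\sigma]=\kappa\,\iota e_i,\qquad\text{where }\ \kappa=\frac{\mathbb E|Z|}{|A|},\quad Z=\sum_{i\in A}\sigma_i .$$
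Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}(\mathbb EZ^4)^{-1/2}\ge\sqrt{|A|/3}$. Since $\|v_\sigma\|_\infty\le1$,
$$\sum_{i\in A}\partial_ig_i(w)=\sum_{i\in A}(T\iota e_i)_i=\frac1\kappa\,\mathbb E\sum_{i\in A}\sigma_i(Tv_\sigma)_i\le\frac L\kappa\le L\sqrt{3|A|}.$$
This proves (5.1).

Now let $\theta=m^{-1/3}\le1/2$. Choose the coordinates of $w$ independently. Each is zero with probability $1-\theta$, and otherwise exponential with mean 1. Let $A$ be the support of $w$, so that $\mathbb E|A|=\mathbb E\|w\|_1=\theta m$.

For an exponential variable $\xi$ of mean 1 and a smooth Lipschitz function $f$, integration by parts gives $\mathbb Ef'(\xi)=\mathbb Ef(\xi)-f(0)$. Applying this in coordinate $i$ and summing over $i$, we get
$$\mathbb E\sum_{i\in A}\partial_ig_i(w)=\mathbb E\sum_{i\in A}g_i(w)-\frac\theta{1-\theta}\,\mathbb E\sum_{i\notin A}g_i(w).$$
The first sum on the right is at least $\|w\|_1-L\varepsilon$. The second is at most $\|g(w)\|_1\le L\|w\|_1+L\varepsilon$. By (5.1) and concavity, the left side is at most $L\sqrt{3\theta m}$. Letting $\varepsilon\to0$, we obtain
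$$L\sqrt{3\theta m}\ge\theta m-2L\theta^2m .$$
Hence $L\ge m^{1/3}/(2+\sqrt3)>m^{1/3}/4$. ∎

**Proof of Theorem 5.2:** The hypothesis implies $m\ge8$. Put $L=m^{1/3}/4$. For $u,v\in Y$ let $\lambda(u,v)=\|u-v\|_\infty$. Let $p(u,i)=w_i$ if $u=\iota w$ with $w\ge0$, and let $p(u,i)=0$ otherwise.

There is a finite set $X\subseteq Y$ containing 0 on which no $L$-Lipschitz map $H:X\to\ell_1^m$ has $H(0)=0$ and $H_i(u)\ge p(u,i)$ for all $u,i$. Indeed, these constraints are closed, each involves at most two points, and they confine each $H(u)$ to a compact ball. If they could be met on every finite set, Tychonoff's theorem would give a map on $Y$, contradicting Lemma 5.3.

Consider pairs $(\ell,p')$, with $\ell$ indexed by the unordered pairs in $X$ and $p'$ by $(X\setminus\{0\})\times\{1,\dots,m\}$. Let $\mathcal C$ be the set of those for which some $H$ with $H(0)=0$ satisfies
$$\|H(u)-H(v)\|_1\le\ell(uv),\qquad H_i(u)\ge p'(u,i).$$
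This is a polyhedral cone, closed under increasing $\ell$ and decreasing $p'$, and it does not contain $(L\lambda,p)$. A separating hyperplane therefore gives coefficients $C,D\ge0$ such that
$$L\sum_{uv} C(uv)\lambda(u,v)<\sum_{u,i} D(u,i)\,p(u,i), \tag{5.2}$$
and, for all $H$ with $H(0)=0$,
$$\sum_{u,i} D(u,i)H_i(u)\le\sum_{uv} C(uv)\,\|H(u)-H(v)\|_1. \tag{5.3}$$

Increase every $C(uv)$ slightly, and then every $D(u,i)$ by a much smaller amount. All coefficients are now positive, and (5.2) still holds. Moreover, (5.3) is strict for each of the finitely many nonzero $H$ with values in $\{0,e_1,\dots,e_m\}$.

Build a rooted instance on $X\cup\{s_1,\dots,s_m\}$ with $s_0=0$. Each pair $uv$ in $X$ is an inner edge of cost $2\gamma C(uv)$. Each $us_i$ with $u\in X\setminus\{0\}$ is an outer edge of cost $D(u,i)$. Let $E^*$ be the set of outer edges.

Given a partition with $V_0\ne X$ and cut $E'$, put $H(u)=e_i$ for $u\in V_i$, $i\ge1$, and $H(u)=0$ on $V_0$. The left side of (5.3) is $c(E^*\setminus E')$, and the right side is at most $c(E'\setminus E^*)/\gamma$. So the instance is $\gamma$-stable.

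It remains to check Lemma 3.4. Take a $\pi$-walk, for any $\pi$, whose prizes are all positive. Its vertices are $\iota w^1,\dots,\iota w^M$. Put $w^0=0$. Since the indices $i_j$ are distinct,
$$\sum_jw^j_{i_j}=\sum_l\sum_{j\ge l}(w^l-w^{l-1})_{i_j}\le\sum_l\|w^l-w^{l-1}\|_1 ,$$
so its prize is at most its length. Finally, the inner arcs have
$$\sum c\lambda=4\gamma\sum_{uv} C(uv)\lambda(u,v)\le L\sum_{uv} C(uv)\lambda(u,v),$$
which is less than $\sum cp$ by (5.2). ∎

We can now assemble the bounds.

**Corollary 5.4** *The threshold $\gamma(k,t)$ satisfies the following.*

1. *For $1\le t\le2^{\sqrt k}$, it is $\Theta(\sqrt k)$.*
2. *For $t\ge2^{\sqrt k}$, it is $\Omega(k^{1/3}+k/\log t)$ and $O(k^{1/3}+k\log k/\log t)$.*
3. *For fixed $\beta>1/2$ and $t\ge2^{k^\beta}$, it is $\Theta(k^{1/3}+k\log k/\log t)$, with constants depending on $\beta$. In particular $\gamma(k,k!)=\Theta(k^{1/3})$.*

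**Proof:** We may assume that $k$ is large. Since $\gamma(k,t)\ge1$, Theorem 4.1 gives $\gamma(k,t)\ge m/3q$ whenever $t\le(q^2/15m)^q$. Theorem 5.2 gives $\gamma(k,t)\ge m^{1/3}/16$ for every $t$.

For part 1, use Theorem 3.1 and take $q=\lceil\sqrt{30m}\,\rceil$ in Theorem 4.1. For part 2, take $q=\lceil 6\log t\rceil$ in Theorem 4.1 and $q=\min\{m,\lfloor\log t/\log k\rfloor-1\}$ in Theorem 4.2.

For part 3, assume $\beta<1$ and take $q=\lceil\log t/((\beta-\frac12)\log k)\rceil$ in Theorem 4.1. Then $q\ge k^\beta/\log k$, so $q^2/15m\ge k^{\beta-1/2}$ for large $k$. Hence $(q^2/15m)^q\ge t$. ∎

## 6 Discussion

The ordering can decide whether BiDir is exact on a given instance, but it changes the worst-case threshold by at most a constant factor. The proof of Theorem 3.1 uses only (2.2), which every ordering implies. By Theorem 4.1, any $2^{\sqrt k}$ orderings together achieve no more than this inequality does, up to a constant factor. Our lower bounds concern exactness only, and we make no claim about the worst-case integrality gap of BiDir.

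Three questions remain. For a prescribed ordering and square $m$, the threshold lies between $\frac12\sqrt m$ and $2\sqrt m+1$; what is the right constant? Can the logarithmic factor in Corollary 5.4 be removed when $\log t$ is only slightly larger than $\sqrt k$? Finally, the instance in Theorem 5.2 comes from a compactness argument, and we have no bound on its size. What is the threshold for all orderings on graphs with $\mathrm{poly}(k)$ vertices?
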